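# Exact peptide design with the normalized Generic String kernel is NP-hard at polynomial bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

For predictors built on the Generic String (GS) kernel with a fixed $k$-mer length, a longest-path algorithm finds the length-$l$ peptide of highest predicted bioactivity in polynomial time. Normalizing the kernel removes a bias toward repetitive sequences. Giguère, Rolland, Laviolette and Marchand conjectured that it also makes the search NP-hard.

We prove this conjecture, with the positional bandwidth $\sigma_p$ allowed to grow. Hardness holds for every fixed alphabet of at least two distinctly encoded letters, every fixed $k\ge 1$, and $\sigma_p=\lceil l^\varepsilon\rceil$ for any fixed rational $\varepsilon>0$. It concerns exact optimization of predictors with signed weights. The main step is to show that moments subset sum over the integers is NP-complete even when the elements are written in unary.

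## 1 Introduction

Only a tiny fraction of all peptides can be synthesized and assayed. A predictor learned from that fraction is useful for design only if its best candidates can be found without scoring every sequence. This task, known as the pre-image problem, is NP-hard for several kernels on structured objects (Gärtner and Vembu, 2009).

Giguère et al. (2013b) showed that the GS kernel is an exception. Its predictors are sums of terms that each depend on at most $k$ consecutive residues. The best peptide of length $l$ is therefore a longest path in a layered De Bruijn graph with $O(l|\mathcal A|^{k+1})$ edges, where $\mathcal A$ is the alphabet.

However, these predictors favor strings whose feature vectors have a large norm, and such strings tend to be repetitive. Giguère et al. (2014, 2015) corrected the bias by normalizing the kernel, and replaced the longest-path algorithm by a branch and bound search. The 2014 paper conjectures that the normalized problem is NP-hard. We know of no earlier proof.

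The informative case is that of a fixed alphabet and a fixed $k$, where the unnormalized problem is easy. A reduction then has little freedom. The training data control only local terms, while distant residues interact through the norm, which is prescribed by the kernel.

We show that this interaction is enough, even with two letters and $k=1$. A wide Gaussian compares two strings through the power sums, or moments, of the positions of their letters. We are thus led to moments subset sum, which was proved NP-hard by Gandikota et al. (2018) and, with polynomially many moments, by Wan and Zhang (2026). Their instances use exponentially large integers or extension fields, so their elements cannot serve as positions in a string. We prove hardness for polynomially bounded integers and transfer it to the kernel. Consequently, unless P = NP, the longest-path method has no exact polynomial-time extension to all normalized predictors.

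## 2 Approach

### 2.1 The Generic String kernel

Let $\psi$ map the letters of $\mathcal A$ to distinct rational vectors of physico-chemical properties, let $\sigma_c>0$ be rational, and put
$$M(a,a')=e^{-\|\psi(a)-\psi(a')\|^2/2\sigma_c^2}.$$
The GS kernel (Giguère et al., 2013a) is
$$GS(\mathbf x,\mathbf x')=\sum_{p=1}^k\sum_{i=1}^{|\mathbf x|-p+1}\sum_{j=1}^{|\mathbf x'|-p+1}e^{-(i-j)^2/2\sigma_p^2}\prod_{s=0}^{p-1}M(x_{i+s},x'_{j+s}).$$

The matrix $M$ is positive definite, so $M(a,a')=\langle e_a,e_{a'}\rangle$ for linearly independent unit vectors $e_a$. Write $\sigma=\sigma_p$ and define
$$g_i=e^{-i^2/2\sigma^2}\left(\frac{i^r}{\sigma^r\sqrt{r!}}\right)_{r\ge0}.\tag{1}$$
Then $\langle g_i,g_j\rangle=e^{-(i-j)^2/2\sigma^2}$, and the kernel has the feature map
$$\phi(\mathbf x)=\bigoplus_{p=1}^k\sum_i g_i\otimes e_{x_i}\otimes\cdots\otimes e_{x_{i+p-1}}.$$
For strings of length $l$, we have $0<GS(\mathbf x,\mathbf x')\le kl^2$ and $GS(\mathbf x,\mathbf x)\ge l$.

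### 2.2 The normalized predictor

Given training strings $\mathbf x_1,\dots,\mathbf x_m$ and rational weights $\alpha_q$ written in binary, the normalized predictor is
$$h_\star(\mathbf x)=\sum_{q=1}^m\alpha_q\frac{GS(\mathbf x_q,\mathbf x)}{\sqrt{GS(\mathbf x_q,\mathbf x_q)\,GS(\mathbf x,\mathbf x)}}.\tag{2}$$
As in kernel ridge regression, the weights may have either sign.

### 2.3 The combinatorial search problem

To avoid comparing transcendental numbers, we state hardness with a gap. All reductions are deterministic unless we say otherwise.

**Theorem 1.** *Fix $\mathcal A$ with $|\mathcal A|\ge2$, fix $\psi$ and $\sigma_c$ as above, and fix $k\ge1$ and a rational $\varepsilon>0$. Given training strings in $\mathcal A^l$, their weights, and rationals $t_0<t_1$, it is NP-hard to distinguish*
$$\max_{\mathbf x\in\mathcal A^l}h_\star(\mathbf x)\ge t_1\qquad\text{from}\qquad\max_{\mathbf x\in\mathcal A^l}h_\star(\mathbf x)\le t_0$$
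*when $\sigma_p=\lceil l^\varepsilon\rceil$.*

Since $h_\star$ can be evaluated to polynomially many digits in polynomial time, finding a maximizer is NP-hard as well.

Both algorithms cited above fix the length $l$, whereas the conjecture is written for strings of any length. Section 3.6 covers that form too, for $k=1$.

## 3 Methods

### 3.1 Subsets with prescribed moments

For a finitely supported real sequence $v$, let $\mu_r(v)=\sum_i v_i\,i^r$. Its *first $d$ moments* are $\mu_0,\dots,\mu_{d-1}$.

**Theorem 2.** *Let $n$ and $L$ be given in unary, together with a set $U\subseteq\{1,\dots,L\}$ and a vector $c\in\{0,\frac12,1\}^L$ whose first $4n$ moments are integers. It is NP-hard to distinguish the following cases.*

- ***Yes:*** *some 0/1 vector supported in $U$ has the same first $4n$ moments as $c$.*
- ***No:*** *no 0/1 vector supported in $U$ has the same first $3n$ moments as $c$.*

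Replacing each position $i$ by $ai+b$, with integers $a\neq0$ and $b$, acts on the moments by a nonsingular triangular integer matrix. It therefore preserves integrality and both cases.

We identify $v$ with $\sum_i v_iz^i$, and we allow polynomials to have negative exponents. Two polynomials have the same first $d$ moments exactly when they are congruent modulo $(z-1)^d$. We will use the stronger congruence modulo
$$P_d(z)=(1-z)(1-z^2)\cdots(1-z^d),\qquad P_0=1.$$
Note that $P_d(z)$ divides $P_d(z^Q)$ for every positive integer $Q$. A polynomial has *size at most $S$* if its exponents lie in $[-S,S]$ and the absolute values of its coefficients sum to at most $S$.

The reduction rests on two propositions, proved in the supplementary material. The first moves an error in the moments onto a few residue classes.

**Proposition 3.** *There is an absolute integer constant $\kappa\ge1$ with the following property. Let $d\ge2$ be even, and let $Q>1$ be squarefree with all prime factors greater than $d$. Let $E$ be an integer polynomial of size at most $Q$ that is divisible by $z^p-1$ for every prime $p\mid Q$. Then there are integer polynomials $W_b$ of size at most $Q^\kappa$ such that*
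$$E(z)\equiv\sum_{0\le b<d/2}z^b\,W_b(z^Q)\pmod{P_d(z)}.$$

The second realizes any such correction with coefficients 0 and 1, around a center that does not depend on the correction.

**Proposition 4.** *Given integers $d\ge1$ and $S\ge\max(d,4)$, one can compute in time $S^{O(1)}$ an integer $H\le S^{O(1)}$ and a polynomial $C=\sum_{|i|\le H}C_iy^i$, with $C_i\in\{\frac12,1\}$, having the following property. For every integer polynomial $W$ of size at most $S$, the sum $C+W$ is congruent modulo $P_d(y)$ to a 0/1 polynomial supported in $[-H,H]$.*

The reduction computes only $H$ and $C$. The other polynomials need only exist.

### 3.2 From matchings to moments

We prove Theorem 2 by reduction from three-dimensional matching, which is NP-complete (Karp, 1972). An instance is a set $\mathcal T\subseteq\{0,\dots,n-1\}^3$. The question is whether some subset of $\mathcal T$ uses each value exactly once in each coordinate.

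Let $p_1,p_2,p_3$ be the three smallest primes above $4n^2$. Put $Q=p_1p_2p_3=O(n^6)$ and $d=4n$. For $\tau=(a_1,a_2,a_3)$, let $i(\tau)\in[0,Q)$ be the solution of
$$i(\tau)\equiv 2n+a_s\pmod{p_s},\qquad s=1,2,3.$$
Take $H$ and $C$ from Proposition 4 with $S=Q^\kappa$, and define
$$U=\{i(\tau):\tau\in\mathcal T\}\cup\{b+Qj:0\le b<2n,\ |j|\le H\},$$
$$c(z)=\sum_{a=0}^{n-1}z^{2n+a}+\sum_{b=0}^{2n-1}z^bC(z^Q).$$
The coefficients of $c$ lie in $\{0,\frac12,1\}$, and a translation puts all positions in $\{1,\dots,L\}$ with $L=n^{O(1)}$.

By Proposition 4 with $W=0$, the polynomial $C$ is congruent to a 0/1 polynomial. Substituting that polynomial for $C$ turns $c$ into an integer polynomial $c^\circ$ with the same first $4n$ moments. These moments are therefore integers.

Suppose that $\mathcal T'\subseteq\mathcal T$ is a matching, and put
$$E=\sum_{a=0}^{n-1}z^{2n+a}-\sum_{\tau\in\mathcal T'}z^{i(\tau)}.$$
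The coefficients of $E$ sum to zero in each residue class modulo $p_s$, so $z^{p_s}-1$ divides $E$. Proposition 3 gives polynomials $W_b$, and Proposition 4 gives 0/1 polynomials $X_b\equiv C+W_b \pmod{P_d}$. Then
$$X=\sum_{\tau\in\mathcal T'}z^{i(\tau)}+\sum_{b=0}^{2n-1}z^bX_b(z^Q)$$
is a 0/1 polynomial supported in $U$, and $X\equiv c\pmod{P_d}$. This is the Yes case.

Conversely, suppose that a 0/1 polynomial $X$ supported in $U$ has the same first $3n$ moments as $c$. Fix $s$. Modulo $p_s$, the exponents of $X-c^\circ$ lie in the classes $0,\dots,3n-1$. If $N_j$ is the sum of its coefficients in class $j$, then
$$\sum_{j=0}^{3n-1}N_j\,j^r\equiv0\pmod{p_s}\qquad(0\le r<3n).$$
This Vandermonde system is invertible, so $p_s$ divides every $N_j$.

Now $N_{2n+a}+1$ counts the triples selected by $X$ whose $s$-th coordinate is $a$. It lies between $0$ and $n^2<p_s$, so it equals 1. The selected triples form a matching. This proves Theorem 2. ∎

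### 3.3 From moments to Gaussian distances

Write $\|v\|_\sigma=\|\sum_iv_ig_i\|$.

**Lemma 5.** *Let $v\in[-1,1]^L$, with $d\ge1$, $L\ge3d$ and $\sigma\ge L^2$.*

1. *If the first $d$ moments of $v$ vanish, then $\|v\|_\sigma\le L^{d+1}\sigma^{-d}$.*
2. *If $|\mu_r(v)|\ge1$ for some $r<d$, then $\|v\|_\sigma\ge\frac12L^{-d}\sigma^{-r}$.*

*Proof.* We have $\|v\|_\sigma^2=\sum_{i,j}v_iv_je^{-(i-j)^2/2\sigma^2}$. Replace the exponential by the first $d$ terms of its series. The error for each pair is at most $(L/\sigma)^{2d}$. Every monomial of the truncated series has degree less than $d$ in $i$ or in $j$, so it contributes zero. This proves the first claim.

For the second, let $s_i=i^2/2\sigma^2$. The quantity $e^{-s_i}\sum_{j<d}s_i^j/j!$ is within $s_i^d$ of 1. Hence
$$\left|\mu_r(v)-\sum_{j<d}\sum_iv_i\,i^re^{-s_i}\frac{s_i^j}{j!}\right|\le L^{r+1}(L/\sigma)^{2d}\le\frac12.$$
By (1), the inner sum is coordinate $r+2j$ of $\sum_iv_ig_i$, multiplied by
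$$\sigma^r\frac{\sqrt{(r+2j)!}}{2^jj!}\le\sigma^r(3d)^{r/2}.$$
Thus $\frac12\le d(3d)^{r/2}\sigma^r\|v\|_\sigma\le L^d\sigma^r\|v\|_\sigma$. ∎

### 3.4 From distances to bioactivity

In the rest of Section 3, implied constants may depend on the fixed parameters of Theorem 1.

Take an instance of Theorem 2. After an affine change of positions and an increase of $L$, we may assume that $U$ and the support of $c$ consist of multiples of $k$ in $[k,L-k]$. We may also assume that $L\ge12n$ and that $L$ exceeds any required constant. Set $l=L^{\lceil12/\varepsilon\rceil}$ and $\sigma=\lceil l^\varepsilon\rceil$. This subsection uses only $l\ge L$ and $\sigma\ge L^{12}$.

Choose two letters $\mathtt a$ and $\mathtt b$. For a 0/1 vector $X$, let $\hat X\in\mathcal A^l$ have $\mathtt b$ on the support of $X$ and $\mathtt a$ elsewhere. Call $\hat X$ *admissible* if $X$ is supported in $U$. Put
$$w=\tfrac12\phi\big(\widehat{\lfloor c\rfloor}\big)+\tfrac12\phi\big(\widehat{\lceil c\rceil}\big),$$
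so that $1\le\|w\|\le kl$. For admissible $\hat X$, let $\eta(X)$ be the distance from $w$ to the line spanned by $\phi(\hat X)$. We claim that
$$\Omega\big(\|c-X\|_\sigma/L\big)\le\eta(X)\le k(k+1)\|c-X\|_\sigma.\tag{3}$$

No window of length $k$ contains two multiples of $k$. Therefore
$$w-\phi(\hat X)=\sum_{p=1}^k\sum_{s=0}^{p-1}\Big(\sum_i(c_i-X_i)g_{i-s}\Big)\otimes\omega_{p,s},$$
where each $\omega_{p,s}$ is a difference of two unit vectors. The norm $\|\cdot\|_\sigma$ is translation invariant, which gives the upper bound.

For the lower bound, choose $\lambda$ with $\eta(X)=\|w-\lambda\phi(\hat X)\|$. The $p=1$ component of this difference is
$$\sum_iv_i\,g_i\otimes e_{\mathtt b}+\sum_iv'_i\,g_i\otimes e_{\mathtt a},\qquad v=c-\lambda X,\quad v+v'=(1-\lambda)\mathbf 1_{[1,l]}.$$
Consequently,
$$\eta(X)^2\ge\big(1-M(\mathtt a,\mathtt b)\big)\big(\|v\|_\sigma^2+\|v'\|_\sigma^2\big).\tag{4}$$
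Since $\|\mathbf 1_{[1,l]}\|_\sigma\ge1$, both $\|v\|_\sigma$ and $|1-\lambda|$ are $O(\eta(X))$. Finally, $\|c-X\|_\sigma\le\|v\|_\sigma+|1-\lambda|L$, which proves (3).

Put $\gamma=L^{-6n}\sigma^{-3n}$ and apply Lemma 5 with $d=4n$. In the Yes case, some admissible string has
$$\eta=O(L^{4n+1}\sigma^{-4n})=O(\gamma/L).$$
In the No case, one of the first $3n$ moments of $c-X$ is a nonzero integer, so every admissible string has
$$\eta=\Omega(L^{-4n-1}\sigma^{-3n})=\Omega(\gamma L).$$
For large $L$, these bounds give $\eta\le\gamma$ and $\eta\ge2\gamma$, respectively.

It remains to exclude the other strings. Say that $\mathtt a$ is *allowed* at positions $1,\dots,l$, that $\mathtt b$ is allowed on $U$, and that nothing else is allowed. Let $\nu(\mathbf x)$ count the positions whose letter is not allowed, and define
$$f(\mathbf x)=\frac{\langle w,\phi(\mathbf x)\rangle-kl^2\,\nu(\mathbf x)}{\|\phi(\mathbf x)\|}.\tag{5}$$
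Inadmissible strings in $\mathcal A^l$ have $f\le0$, and admissible strings have $f=\sqrt{\|w\|^2-\eta^2}$. Hence
$$\text{Yes: }\max f\ge\sqrt{\|w\|^2-\gamma^2},\qquad\text{No: }\max f\le\sqrt{\|w\|^2-4\gamma^2}.\tag{6}$$
The two bounds differ by at least $\Delta=\gamma^2/(kl)$, a rational with polynomially many digits.

### 3.5 Building the training set

We now write $f$ in the form (2). Let $I(\mathbf x)$ be the 0/1 vector that records which $p$-mer starts at each position, for all $p\le k$. The numerator of (5) is linear in $I(\mathbf x)$.

Let $\mathbf x[i,j]$ agree with $\mathbf x$ on positions $i,\dots,j$ and have $\mathtt a$ elsewhere. Then
$$I(\mathbf x)=\sum_{i=1}^{l-k+1}I(\mathbf x[i,i+k-1])-\sum_{i=2}^{l-k+1}I(\mathbf x[i,i+k-2]).$$
Indeed, each coordinate depends only on some window $[i_0,i_0+k-1]$, and all terms other than the $i_0$-th term of the first sum cancel in pairs.

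Thus all vectors $I(\mathbf x)$ are spanned by those of the at most $l|\mathcal A|^k$ strings that differ from $\mathtt a^l$ within one window. Choose training strings $\mathbf x_1,\dots,\mathbf x_m$ among them whose vectors form a basis, and let $\mathbf I$ be the matrix with these columns.

The Gram matrix of the training strings is $\mathbf I^\top\mathbf K\mathbf I$. Here $\mathbf K$ is block diagonal with blocks $\Theta_{l-p+1}\otimes M^{\otimes p}$, where $\Theta_s=(\theta^{(i-j)^2})_{i,j\le s}$ and $\theta=e^{-1/2\sigma^2}$. The Vandermonde formula gives
$$\det\Theta_s=\prod_{j=1}^{s-1}(1-\theta^{2j})^{s-j}\ge(2\sigma^2)^{-l^2}.$$
All eigenvalues of $\Theta_s$ are at most $l$, so the smallest is at least $2^{-\mathrm{poly}(l)}$. A bound of the same form holds for the positive definite integer matrix $\mathbf I^\top\mathbf I$, and hence for the Gram matrix.

There is therefore a unique $\beta$ such that $\sum_q\beta_qGS(\mathbf x_q,\mathbf x)$ equals the numerator of (5) on the training strings. It can be computed to polynomially many digits in polynomial time. Both expressions are linear in $I(\mathbf x)$, so they agree on all of $\mathcal A^l$.

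Choose rationals $\alpha_q$ within $\Delta/(10m)$ of $\beta_q\|\phi(\mathbf x_q)\|$. Normalized kernel values lie in $[0,1]$, so $|h_\star-f|\le\Delta/10$. Choose rationals $t_0<t_1$ in the middle half of the interval between the bounds in (6). This proves Theorem 1. ∎

### 3.6 Peptides of unrestricted length

**Corollary 6.** *Fix $\mathcal A,\psi,\sigma_c$ as in Theorem 1, and let $k=1$. If $\sigma_p$ is an integer given in unary and the training strings may have different lengths, then maximizing $h_\star$ over all nonempty strings is NP-hard, in the same gap sense.*

*Proof.* Use Section 3.4 with $l=L$ and $\sigma=L^{12}$. Let $U_a$ be the set of positions at which the letter $a$ is allowed. In (5), replace the penalty $kl^2\nu(\mathbf x)$ by $\sum_i\pi_{x_i}(i)$, where
$$\pi_a(i)=8l\sigma^{4l+1}\,\theta^{i^2-2i}\prod_{u\in U_a}(\theta^{-2i}-\theta^{-2u})^2.$$
This function is nonnegative and vanishes on $U_a$. At every other position $i\le l+1$ it is at least $4l\sigma$, because $\theta^{i^2-2i}\ge\frac12$ and each squared factor is at least $\sigma^{-4}$. For a string of any length, $\langle w,\phi(\mathbf x)\rangle\le l\sum_{j\in\mathbb Z}\theta^{j^2}\le4l\sigma$. So only prefixes of admissible strings have $f>0$.

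For a prefix of length $l'<l$, inequality (4) holds with $v+v'=\mathbf 1_{[1,l]}-\lambda\mathbf 1_{[1,l']}$. Let $\bar\imath$ be the mean of $1,\dots,l'$ with weights $\theta^{i^2}$. By (1), the vector $(-\bar\imath,\sigma,0,\dots)$ is orthogonal to $\sum_{i\le l'}g_i$. It has inner product at least $\frac12$ with $\sum_{i\le l}g_i$, and norm at most $2\sigma$. Hence $\eta=\Omega(1/\sigma)$, which exceeds $2\gamma$, and (6) still holds.

Expanding the product writes $\pi_a(i)$ as a combination of the functions $\theta^{(i-j)^2}$, for $1\le j\le2l+1$. Since $M$ is invertible, the penalty is the inner product of $\phi(\mathbf x)$ with a combination of the vectors
$$g_j\otimes e_a=\phi(\mathtt a^{j-1}a)-\phi(\mathtt a^{j-1}),$$
where the empty string has feature vector zero. The coefficients are explicit and at most $2^{\mathrm{poly}(l)}$ in absolute value. Rounding as in Section 3.5 gives a predictor of the form (2). ∎

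## 4 Results and Discussion

### 4.1 Limits of the longest-path approach

The table gives the complexity of the gap problem over $\mathcal A^l$, for a fixed alphabet and a fixed $k$.

| Predictor | $\sigma_p$ | Complexity | Reason |
|---|---|---|---|
| Unnormalized | any | polynomial | longest path (Giguère et al., 2013b) |
| Normalized | $0$ | polynomial | the norm is constant (Giguère et al., 2014) |
| Normalized | $\lceil l^\varepsilon\rceil$ | **NP-hard** | Theorem 1 |
| Normalized | $\infty$ | polynomial | only $p$-mer counts matter |

In the last row there are polynomially many count vectors, and dynamic programming finds the realizable ones (Akutsu et al., 2012). The difficulty thus needs neither long $k$-mers nor a large alphabet, and it disappears at both extreme bandwidths.

The gap $\Delta$ is exponentially small in $n$, and the weights have both signs and polynomially many bits. The theorem therefore does not rule out good approximations, or fast searches on well-regularized predictors. It also does not cover a constant bandwidth.

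### 4.2 Application to moments subset sum

By Theorem 2, it is NP-complete to decide whether a set of integers given in unary has a subset with prescribed first $d$ moments, where $d$ is part of the input. Ordinary subset sum is easy in unary. More generally, dynamic programming over moment vectors takes time $L^{O(d^2)}$, so $d$ must grow for hardness to appear.

For sets of $N$ elements, Gandikota et al. (2018) proved hardness with up to $c_0\log N/\log\log N$ moments, for a constant $c_0>0$, over the rationals and over large prime fields. They use explicit Prouhet–Tarry–Escott solutions, whose size is exponential in the number of moments.

Wan and Zhang (2026) reached $\lfloor N^\alpha\rfloor$ moments for every fixed rational $0<\alpha<1/2$, over extension fields. Section 3.2 shares their overall plan: an explicit pool of auxiliary elements, a completion that is only proved to exist, and a quotient that enforces soundness. Their completion uses character sums, and they note that their soundness argument does not apply to prime fields. Ours uses Propositions 3 and 4 and residues modulo three primes.

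Reducing our instances modulo any prime above $L^{4n}$ preserves both cases of Theorem 2. This gives hardness over prime fields with at least $N^{\alpha_0}$ moments, for a small absolute constant $\alpha_0>0$. That last reduction is zero-error randomized, because it must find the prime.

## 5 Conclusion and Outlook

We proved that normalization makes exact peptide design with the GS kernel NP-hard when the bandwidth grows as a power of the length, already for two letters and $k=1$. The proof also shows that moments subset sum remains NP-complete for polynomially bounded integers.

It would be useful to know whether hardness persists when all weights are positive, since our reduction uses negative weights to exclude inadmissible strings. The exponents in Propositions 3 and 4 are large, and we have not tried to optimize them.

## References

- Akutsu, T., Fukagawa, D., Jansson, J. and Sadakane, K. (2012). Inferring a graph from path frequency. *Discrete Applied Mathematics*, 160.
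- Babai, L. (1986). On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 6.
- Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3.
- Borwein, P., Erdélyi, T. and Kós, G. (1999). Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society*, 79.
- Gandikota, V., Ghazi, B. and Grigorescu, E. (2018). NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem. *SIAM Journal on Computing*, 47. arXiv:1611.03069.
- Gärtner, T. and Vembu, S. (2009). On structured output training: hard cases and an efficient alternative. *Machine Learning*, 76.
- Giguère, S., Marchand, M., Laviolette, F., Drouin, A. and Corbeil, J. (2013a). Learning a peptide-protein binding affinity predictor with kernel ridge regression. *BMC Bioinformatics*, 14.
- Giguère, S., Laviolette, F., Marchand, M., Tremblay, D., Moineau, S., Biron, É. and Corbeil, J. (2013b). Improved design and screening of high bioactivity peptides for drug discovery. arXiv:1311.3573.
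- Giguère, S., Rolland, A., Laviolette, F. and Marchand, M. (2014). On the string kernel pre-image problem with applications in drug discovery. arXiv:1412.1463.
- Giguère, S., Rolland, A., Laviolette, F. and Marchand, M. (2015). Algorithms for the hard pre-image problem of string kernels and the general problem of string prediction. *ICML*, PMLR 37.
- Habiro, K. (2004). Cyclotomic completions of polynomial rings. *Publications of the RIMS*, 40.
- Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*.
- Rödl, V., Ruciński, A. and Szemerédi, E. (2006). A Dirac-type theorem for 3-uniform hypergraphs. *Combinatorics, Probability and Computing*, 15.
- Wan, D. and Zhang, J. (2026). NP-hardness of bounded distance decoding for Reed–Solomon codes. arXiv:2609.29120.

## 6 Supplementary material

Symbols are local to this section, and all exponents $O(1)$ are absolute, effective constants.

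For a polynomial $A$ and a root of unity $\zeta$, write
$$A(\zeta e^t)=\sum_{r\ge0}A_{\zeta,r}\,t^r.$$
The *$d$-jets* of $A$ are the numbers $A_{\zeta,r}$ with $(r+1)\operatorname{ord}\zeta\le d$. The multiplicity of $\zeta$ in $P_d$ is $\lfloor d/\operatorname{ord}\zeta\rfloor$, so two polynomials are congruent modulo $P_d$ exactly when their $d$-jets agree. Expansions of this kind were studied by Habiro (2004).

Jets are *$B$-bounded* if $|A_{\zeta,r}|\le B^{r+1}$. A polynomial of size at most $B$ has $B$-bounded jets. Lemma 9 is a converse, up to congruence and polynomial loss.

The extreme coefficients of $P_d$ are $\pm1$. Dividing an integer polynomial by $P_d$ therefore gives an integer quotient and an integer remainder supported in $[0,d^2)$.

### 6.1 Short relations

The existence of $F$ below is a classical pigeonhole argument; see Borwein et al. (1999).

**Lemma 7.** *Let $d\ge1$ and $B\ge\max(d,4)$ be integers, and put $N=B^6$ and $D=N^2$. There are $F\in\mathbb Z[y]$ and $G\in\mathbb Q[y]$ with the following properties.*

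1. *$F(0)=1$, $\deg F<N$, and the coefficients of $F$ lie in $\{0,\pm1\}$.*
2. *$P_d\mid G\mid P_D$, and $G\mid F(y^s)$ for every integer $s\ne0$.*
3. *Every real multiple of $G$ supported in $[-S,S]$ is a real combination of the polynomials $y^iF(y^s)$ with $1\le s\le N$ and $|i|\le S+2N^2$.*

*Proof.* For each subset of $\{0,\dots,N-1\}$, record the sum of $i^r$ over its elements $i\equiv a\pmod n$, for all $r<d$ and $0\le a<n\le d$. There are at most $(2N)^{B^4}<2^N$ records, so two subsets have the same record. Divide the difference of their indicator polynomials by its lowest term. The result $F$ satisfies (1), and vanishes to order at least $d$ at every root of unity of order at most $d$.

Let $G$ be the greatest common divisor of $F(y),F(y^2),\dots,F(y^N)$. Then $P_d\mid G$. If $G(\alpha)=0$, then $\alpha\ne0$ and $\alpha,\dots,\alpha^N$ are roots of $F$, so two of them coincide. Hence $\alpha$ is a root of unity of order less than $N$. Its multiplicity is also less than $N$, so $G\mid P_D$.

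For $s\ne0$, the multiplicity of $\alpha$ in $F(y^s)$ is that of $\alpha^s$ in $F$. Every power of $\alpha$ occurs with $1\le s\le N$, which completes (2).

For (3), write $G=\sum_{s=1}^NV_s(y)F(y^s)$ in $\mathbb Q[y]$. Reduce $V_2,\dots,V_N$ modulo $F$ and adjust $V_1$. All $V_s$ then have degree at most $2N^2$. If $GV$ is supported in $[-S,S]$, then so is $V$, and multiplying the identity by $V$ proves the claim. ∎

Each position belongs to the supports of at most $N^2$ of the polynomials in (3). Rounding the coefficients of such a combination to integers therefore changes each coefficient of the sum by at most $N^2/2$.

### 6.2 Interpolation with small real coefficients

**Lemma 8.** *Let $B\ge\max(D,4)$ be an integer. For $(r+1)\operatorname{ord}\zeta\le D$, let numbers $a_{\zeta,r}$ satisfy $|a_{\zeta,r}|\le B^{r+1}$ and $a_{\bar\zeta,r}=\overline{a_{\zeta,r}}$. They are the $D$-jets of a real polynomial of size $B^{O(1)}$.*

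*Proof.* Let $\Omega$ be the set of roots of unity of order at most $D$. It has at most $B^2$ elements, at mutual distance at least $B^{-2}$. Fix $\zeta\in\Omega$ and put
$$\chi(y)=\left(\frac{1+y/\zeta}{2}\right)^{2B^{10}}\prod_{\xi\in\Omega\setminus\{\zeta\}}\left(\frac{y-\xi}{\zeta-\xi}\right)^{D}.$$
For real $|\vartheta|\le\pi$, the inequality $\cos(\vartheta/2)\le e^{-\vartheta^2/8}$ gives
$$|\chi(\zeta e^{\mathrm i\vartheta})|\le\exp\big(B^5|\vartheta|-B^{10}\vartheta^2/4\big)\le e.$$

For complex $|t|\le B^{-12}$, the distances from 1 of the linear factors of $\chi(\zeta e^t)$ sum to at most $(B^{10}+B^5)\,2|t|\le\frac14$. Thus $|\chi(\zeta e^t)|\ge\frac12$ on this disc, while $|\sum_ra_{\zeta,r}t^r|\le2B$. By Cauchy's estimate,
$$\frac{\sum_ra_{\zeta,r}t^r}{\chi(\zeta e^t)}=\sum_rb_rt^r\qquad\text{with}\qquad|b_r|\le4B\cdot B^{12r}.$$

Let $\rho$ be the Taylor series of $\arcsin$ truncated after degree $D$. Its coefficients are nonnegative and sum to at most $\pi/2$. With $s=4B^{12}$, define
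$$\tau(y)=\frac{\mathrm i}{s}\,\rho\!\left(\frac{(y/\zeta)^s-(y/\zeta)^{-s}}{2\mathrm i}\right).$$
Then $\tau(\zeta e^t)=t+O(t^{D+1})$, and $|\tau|\le\frac12B^{-12}$ on the unit circle.

The polynomial $\chi\sum_{r<D}b_r\tau^r$ has the prescribed jets at $\zeta$, and zero $D$-jets at the other points of $\Omega$. Its exponents are $B^{O(1)}$ in absolute value. It is bounded by $8eB$ on the unit circle, and hence so are its coefficients. Sum these polynomials over $\zeta$ and take the real parts of the coefficients. Conjugate symmetry ensures that the jets are preserved. ∎

### 6.3 Interpolation with small integer coefficients

**Lemma 9.** *Let $d\ge1$ and $B\ge\max(d,4)$ be integers. An integer polynomial $A$ with $B$-bounded $d$-jets is congruent modulo $P_d$ to an integer polynomial of size $B^{O(1)}$.*

*Proof.* Take $N,D,F,G$ from Lemma 7. We first make all $D$-jets small by successive rounding, as in the nearest-plane method of Babai (1986).

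Passing from $j$-jets to $(j+1)$-jets adds one number for each $\zeta$ with $\zeta^{j+1}=1$. This number is $A_{\zeta,m-1}$, where $n=\operatorname{ord}\zeta$ and $m=(j+1)/n$. Since $\prod_{i=1}^{n-1}(1-\zeta^i)=n$, we have
$$P_j(\zeta e^t)=\pi_\zeta t^{m-1}+O(t^m),\qquad\pi_\zeta=n^m(-n)^{m-1}(m-1)!,$$
and therefore
$$0<|\pi_\zeta|\le(j+1)^{2m}.\tag{7}$$

For $j=d,\dots,D-1$ in turn, take the polynomial of degree at most $j$ whose values at these roots are $-A_{\zeta,m-1}/\pi_\zeta$. It is real by conjugate symmetry. Round its coefficients to obtain $V\in\mathbb Z[y]$, and replace $A$ by $A+VP_j$. The $j$-jets are unchanged, and each new jet has absolute value at most $(j+1)|\pi_\zeta|/2\le D^{3m}$.

The $D$-jets of $A$ are now $D^3$-bounded. Lemma 8 gives a real polynomial $Y\equiv A\pmod{P_D}$ of size $B^{O(1)}$. Replace $A$ by its remainder modulo $P_D$. By Lemma 7,
$$A-Y=\sum_{i,s}\lambda_{i,s}\,y^iF(y^s),$$
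with $|i|\le B^{O(1)}$ and $1\le s\le N$. Let $\lambda'_{i,s}$ be an integer nearest to $\lambda_{i,s}$. The polynomial $A-\sum\lambda'_{i,s}y^iF(y^s)$ is integral and congruent to $A$ modulo $P_d$. Its exponents are $B^{O(1)}$ in absolute value, and its coefficients are within $N^2/2$ of those of $Y$. ∎

By (7), the $(j+1)$-jets of $P_j$ are $d^2$-bounded for $j<d$. Hence, for $d\ge2$, there are integer polynomials $S_j$ of size $d^{O(1)}$ with
$$S_j\equiv P_j\pmod{P_{j+1}}\qquad(0\le j<d).\tag{8}$$

### 6.4 Proof of Proposition 3

Let $R=\mathbb Z[z]/(P_d(z))$ and $y=z^Q$. In $R$ we have $P_d(y)=0$, so the subring $R_0=\mathbb Z[y]$ contains $y^{-1}$. Put
$$\mathcal M=\sum_{0\le b<d/2}z^bR_0.$$
We first prove that
$$E\in\mathcal M,\qquad QR\subseteq\mathcal M,\qquad QR\subseteq R_0+(1-y^j)R\quad(1\le j\le d).\tag{9}$$

**Reduction to the primes dividing $Q$.** Let $q\nmid Q$ be prime, and choose $s$ with $q^s\ge d$. Since $P_d$ divides $(z^{d!}-1)^d$, we have $z^{d!\,q^s}=1$ in $R/qR$. The exponent is coprime to $Q$, so $z$ is a power of $y$ in $R/qR$. Thus $R=R_0+qR$.

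It follows that the finitely generated group $R/R_0$ is finite, and that every prime dividing its order divides $Q$. Each assertion in (9) says that certain elements vanish in a quotient of this group. It suffices to check them, for each prime $p\mid Q$, after tensoring with the ring $\mathcal O$ obtained by adjoining the $d!$-th roots of unity to the $p$-adic integers.

Since $p>d$, this ring is finite and free over the $p$-adic integers, its maximal ideal is $p\mathcal O$, and those roots remain distinct modulo $p$. The Chinese remainder theorem gives
$$R\otimes\mathcal O=\prod_{\operatorname{ord}\zeta\le d}R_\zeta,\qquad R_\zeta=\mathcal O[t]/(t^{m_\zeta}),\quad m_\zeta=\lfloor d/\operatorname{ord}\zeta\rfloor,$$
with $z=\zeta e^t$ in $R_\zeta$. The truncated exponential is integral because $m_\zeta<p$. The values $\zeta^Q$ are also distinct modulo $p$, so the idempotents of this product lie in $\mathcal O[y]$. We may therefore check (9) in each factor separately.

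**Verification in one factor.** If $\zeta^j\ne1$, then $1-y^j$ is a unit. Otherwise, it is $Qt$ times a unit. Since $QR_\zeta=Q\mathcal O+QtR_\zeta$, the third assertion follows.

Write $\zeta^{-Q}y-1=Qu$, where $u\equiv t\pmod p$. We claim that the elements $e^{bt}$ and $ue^{bt}$, for $0\le b<d/2$, generate $R_\zeta$ over $\mathcal O$. By Nakayama's lemma, we may work modulo $p$.

A linear functional $\lambda$ on $R_\zeta/pR_\zeta$ determines the polynomial
$$g(x)=\sum_{r<m_\zeta}\lambda(t^r)\,x^r/r!,$$
for which $\lambda(e^{bt})=g(b)$ and $\lambda(te^{bt})=g'(b)$. If all these values vanish, then $g$ has $d/2$ double roots and degree less than $d$. So $g=0$ and $\lambda=0$, which proves the claim.

The $\zeta$-component of $\mathcal M$ contains $e^{bt}$ and $Que^{bt}$, and hence contains $QR_\zeta$. This is the second assertion.

If $\zeta\ne1$, then $m_\zeta\le d/2$, and the same argument shows that the $e^{bt}$ alone generate $R_\zeta$. If $\zeta=1$, then $E$ is a multiple of $e^{pt}-1$. It therefore lies in $pR_1$, which equals $QR_1$ because $Q$ is squarefree. This proves the first assertion.

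**A small representation.** By (9),
$$Q^2\mathcal M\subseteq R_0+(1-y^j)QR\subseteq R_0+(1-y^j)\mathcal M\qquad(1\le j\le d).$$
Define $\mathcal M_j=R_0+P_j(y)\mathcal M$. These groups decrease from $\mathcal M_0=\mathcal M$ to $\mathcal M_d=R_0$, and $Q^2\mathcal M_j\subseteq\mathcal M_{j+1}$. By (8), the group $\mathcal M_j/\mathcal M_{j+1}$ is generated by
$$z^by^iS_j(y),\qquad0\le b<d/2,\quad0\le i\le j.$$

Express $E$ successively in these quotients, using coefficients in $[0,Q^2)$. We obtain
$$E(z)\equiv\sum_bz^bV_b(z^Q)+A(z^Q)\pmod{P_d(z)},$$
where the $V_b$ are integer polynomials of size $Q^{O(1)}$ and $A$ is some integer polynomial.

The polynomial $E'=E-\sum_bz^bV_b(z^Q)$ has size $Q^{O(1)}$. Comparing $d$-jets gives $Q^rA_{\zeta^Q,r}=E'_{\zeta,r}$. The map $\zeta\mapsto\zeta^Q$ permutes the roots of each order at most $d$, so the $d$-jets of $A$ are $Q^{O(1)}$-bounded. By Lemma 9, we may replace $A$ by an integer polynomial of size $Q^{O(1)}$. Adding it to $V_0$ completes the proof. ∎

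### 6.5 Proof of Proposition 4

We reserve small configurations that will absorb the final rounding error, in the spirit of Rödl et al. (2006). The other positions are rounded by a vertex argument, as in Beck and Fiala (1981).

**The center.** Take $N,D,F,G$ from Lemma 7 with $B=S$. Let $T=S^{O(1)}$ be an integer size bound from Lemma 8 for $D$-bounded $D$-jets. Put
$$K=1+S+NT+N^2.$$
Let $\Lambda$ be the least prime with $\Lambda\ge40KN^4$, and set
$$H=\Lambda^2,\qquad J=\tfrac12\sum_{|i|\le H}y^i.$$

The remainder of $J$ modulo $P_D$ has coefficients in $\frac12\mathbb Z$. Obtain $C$ from $J$ by adding $\frac12$ at each position where that remainder is not an integer. Then $C-J$ is supported in $[0,D^2)$, and $C$ is congruent modulo $P_D$ to an integer polynomial. This computation takes time $S^{O(1)}$ and requires neither $F$ nor $G$.

From now on, congruences are modulo $G$. They imply congruences modulo $P_d$.

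**A sparse set of positions.** Let
$$Z_1=\{\Lambda j:|j|\le\Lambda+T\},\qquad Z_2=\{i:|i|\le2N\Lambda\},\qquad Z=Z_1\cup Z_2.$$
Then $|Z|\le5N\Lambda$.

Since $\Lambda>D$ is prime, $\zeta\mapsto\zeta^\Lambda$ permutes the roots of each order at most $D$. For $0\le a<\Lambda$, Lemma 8 gives a real polynomial $Y_a$ of size at most $T$ whose $D$-jets at $\zeta^\Lambda$ are $\zeta^a(a/\Lambda)^r/r!$. It satisfies $Y_a(y^\Lambda)\equiv y^a$.

Consequently, every monomial $y^i$ with $|i|\le H$ is congruent to a real polynomial supported in $Z_1$ whose coefficients have absolute values summing to at most $T$.

**Switches.** For $u\in Z$ and $s\ne0$, write
$$y^uF(y^s)=y^u+F^+-F^-,$$
where $F^+$ and $F^-$ are 0/1 polynomials with disjoint supports. Call this pair a *switch at $u$*. Its *body* is the union of the two supports, its *low* state is $F^+$, and its *high* state is $F^-$.

Since $F^--F^+\equiv y^u$, moving from low to high adds $y^u$. The two states are congruent to $\frac12(F^++F^-)\mp\frac12y^u$.

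We choose $2K$ switches at each $u\in Z$, with all bodies disjoint. Take $s$ of sign opposite to $u$, or of either sign if $u=0$, with
$$H/(2N)\le|s|\le H/N.$$
The body lies in $[-H,H]$, because $|u|\le H+T\Lambda$ and $T\Lambda\le H/(2N)$. Previously chosen bodies occupy at most $10KN^2\Lambda$ positions, and each position excludes fewer than $N$ values of $s$. There are at least $H/(2N)-1>10KN^3\Lambda$ candidates, so a greedy choice succeeds.

At each $u$, set $K$ switches low and $K$ high. The sum of all states is then congruent to the restriction of $J$ to the bodies.

**The other positions.** Let $V$ be the set of integers in $[-H,H]$ outside the bodies. The polytope
$$\{\xi\in[0,1]^V:\xi\equiv\tfrac12\mathbf 1_V\}$$
is nonempty and is cut from the cube by $\deg G<N$ real equations. A vertex $\xi$ therefore has fewer than $N$ fractional coordinates.

Let $X$ be the sum of $\lfloor\xi\rfloor$ and all switch states. It is a 0/1 polynomial supported in $[-H,H]$, and $J-X\equiv\xi-\lfloor\xi\rfloor$. Moving the monomials of $\xi-\lfloor\xi\rfloor$ to $Z_1$ gives
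$$C+W-X\equiv Y,\qquad Y=(C-J)+W+Y',$$
where $Y'$ is supported in $Z_1$. Every coefficient of $Y$ has absolute value at most $1+S+NT$.

**Absorbing the error.** By the choice of $C$, the polynomial $C+W-X$ is also congruent to an integer polynomial $A$ supported in $[0,D^2)$. Thus $A-Y$ is a real multiple of $G$.

Dividing $Y'$ by $F(y^\Lambda)$ from both ends reduces it to a polynomial supported in $[0,N\Lambda]$. This uses only shifts $y^{\Lambda j}F(y^\Lambda)$ supported in $Z_1$. What remains of $A-Y$ is a multiple of $G$ supported in $[-N\Lambda,N\Lambda]$. By Lemma 7, it is a real combination of polynomials $y^iF(y^s)$, with $1\le s\le N$, supported in $Z_2$.

We have now written $A-Y$ as a real combination of integer multiples of $G$ supported in $Z$. Each position meets at most $N+N^2$ of them. Round the coefficients of this combination and subtract the result from $A$. We obtain an integer polynomial $W'\equiv A$, supported in $Z$, with
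$$|W'_u|\le1+S+NT+\tfrac12(N+N^2)\le K.$$

At each $u\in Z$, flip $|W'_u|$ switches in the direction given by the sign of $W'_u$. The result is a 0/1 polynomial supported in $[-H,H]$ and congruent to $X+W'\equiv C+W$. ∎
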